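\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,palatino,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Dependence on the Dimension in Online Piercing\\ of Fat Objects, Boxes and Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{online piercing set} problem, objects in $\IR^d$ are revealed one at a time, and each must be pierced on arrival by a point that is never removed. For sizes in $[1,M]$, Bhore, Dey and Singh gave $O(\log M)$-competitive algorithms for $\alpha$-fat objects, and for boxes and ellipsoids of bounded aspect ratio. In all three bounds the coefficient of $\log M$ is exponential in $d$, whereas in the known lower bounds it is at most linear. We determine the optimal coefficient for all three families, up to factors independent of $d$.

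For $\alpha$-fat objects there are three regimes. With $N=\lfloor1/\alpha\rfloor+1$, the coefficient is $\Theta(N^d)$, $\Theta(N^dd/\log d)$ or $\Theta(N^dd)$, according to whether the fractional part of $1/\alpha$ is below, equal to or above $1/2$. Randomization does not help, and the base $N$ is optimal even for convex objects. For boxes the coefficient is $\Theta(2^d)$, again with or without randomization. For ellipsoids the optimal deterministic coefficient is only $\Theta(d)$. Our lower bounds use inputs that can be pierced by one point. The matching algorithms come from a general reduction to inputs that are nearly of this kind.
\end{abstract}

\section{Introduction}

A set of points \emph{pierces} a family of objects in $\IR^d$ if it meets each of them. An online algorithm sees the objects in sequence and maintains a piercing set to which it may only add points. Its \emph{competitive ratio} compares the size of this set with the offline optimum. Already for intervals, the ratio is unbounded unless the sizes are restricted~\cite{DJKS}. One therefore assumes that all sizes lie in $[1,M]$.

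Bhore, Dey and Singh~\cite{BDS} studied three families in this setting. For axis-aligned boxes and ellipsoids of bounded aspect ratio, their analysis gives the ratios $O(4^d\log M)$ and $O(7.4^d\log M)$. For $\alpha$-fat objects they state the ratio $O(\lfloor\frac2\alpha+\frac78\rfloor^d\log M)$, in response to a problem of De et al.~\cite{DJKS} on the gap between the upper and lower bounds in high dimension. They conclude by asking whether the dependence on the dimension can be removed.

The factor $\log M$ is necessary in each of these results. What can be improved is its coefficient, that is, the price of doubling the range of sizes. We determine this price.

\subsection{Related Work}

\paragraph{Congruent objects.}
Charikar et al.~\cite{CCFM} introduced the problem for unit balls. Dumitrescu, Ghosh and T\'oth~\cite{DGT} proved a lower bound of $d+1$ and an upper bound of $O(1.321^d)$ for them. For unit hypercubes, Dumitrescu and T\'oth~\cite{DT} proved the tight deterministic lower bound $2^d$.

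\paragraph{Similarly sized objects.}
The closest lower bounds to ours are due to De, Jain, Kallepalli and Singh~\cite{DJKS}. For hypercubes they proved a deterministic lower bound of $\Omega(d\log M+2^d)$ and an upper bound of $3^d\lceil\log M\rceil+2^d$. The exponential term of this lower bound does not multiply $\log M$. For $\alpha$-fat objects in the plane they proved a lower bound of about $\log_{2/\alpha}M$.

\paragraph{Online hitting set.}
When the points must come from a prescribed set, the basic algorithm is that of Alon et al.~\cite{AAABN}; see~\cite{BGK,Levin} for recent progress. Hitting fat objects and hypercubes with lattice points is studied in~\cite{AKM,DMS,DT}. In particular, De, Mandal and Singh~\cite{DMS} proved a randomized lower bound of $\Omega(d\log M)$ for hypercubes.

\subsection{Our Contributions}

The table lists the coefficient of $\log M$. Here $N=\lfloor1/\alpha\rfloor+1$, and $\theta$ is the fractional part of $1/\alpha$. Hidden constants may depend on $\alpha$ or on the aspect ratio, but not on $d$ or $M$. Our lower bounds hold for all $M\ge2$. Our upper bounds carry the additive term in the last column, which we have not optimized. The two sides therefore match once $\log M$ exceeds a fixed polynomial in $d$.

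\begin{center}
\begin{tabular}{lccc}
\toprule
Objects & Upper bound in~\cite{BDS} & Optimal coefficient & Additive term\\
\midrule
$\alpha$-fat, $\theta<1/2$ & $O(\lfloor 2/\alpha+7/8\rfloor^d)$ & $\Theta(N^d)$ & $O(d^3N^d)$\\
$\alpha$-fat, $\theta=1/2$ & $O(\lfloor 2/\alpha+7/8\rfloor^d)$ & $\Theta(N^dd/\log d)$ & $O(d^3N^d)$\\
$\alpha$-fat, $\theta>1/2$ & $O(\lfloor 2/\alpha+7/8\rfloor^d)$ & $\Theta(N^dd)$ & $O(d^3N^d)$\\
Boxes & $O(4^d)$ & $\Theta(2^d)$ & $O(d^22^d)$\\
Ellipsoids & $O(7.4^d)$ & $\Theta(d)$ & $d^{O(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Fat objects (Theorem~\ref{thm:fat}).}
In the range $\alpha\in(\frac12,1]$ singled out in~\cite{BDS}, the coefficient has order $2^d$ above $\alpha=\frac23$, order $2^dd/\log d$ at $\frac23$, and order $2^dd$ below $\frac23$. At $\alpha=\frac12$ it jumps to $3^d$. The algorithms are deterministic, and the lower bounds hold for randomized algorithms. Moreover, for every fixed $\alpha$ and $M\ge2$, the $d$-th root of the optimal ratio tends to $\lfloor1/\alpha\rfloor+1$, whether or not the objects are required to be convex.

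\paragraph{Boxes (Theorem~\ref{thm:box}).}
The two terms in the lower bound of~\cite{DJKS} can be replaced by the product $2^d\log M$, already for hypercubes. This is tight for boxes of any bounded aspect ratio.

\paragraph{Ellipsoids (Theorem~\ref{thm:ell}).}
Here the exponential coefficient can be lowered to $O(d)$, even for arbitrarily rotated ellipsoids. No deterministic algorithm does better, even for balls.

\section{Notation and Preliminaries}

Throughout, $d\ge2$ and $M\ge2$, and $\log$ has base $2$. We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and $Q(c,w)=\{x:|x-c|_\infty\le w\}$. An \emph{object} is a compact set with nonempty interior. The competitive ratio of an algorithm is the supremum, over all input sequences, of the expected number of its points divided by the size of a smallest piercing set. Thus the adversary is oblivious. We do not consider running times.

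\paragraph{$\alpha$-Fat objects.}
For $\alpha\in(0,1]$ put
\[
\beta=1/\alpha,\qquad N=\lfloor\beta\rfloor+1,\qquad \theta=\beta-\lfloor\beta\rfloor .
\]
An object $\sigma$ is \emph{$\alpha$-fat} with \emph{center} $c$ and \emph{width} $w$ if $Q(c,w)\subseteq\sigma\subseteq Q(c,\beta w)$. As in~\cite{BDS,DJKS}, it need not be convex or connected. Those papers measure the width at a best possible center. Any two widths of one object differ by a factor of at most $\beta$, so this convention only affects $M$ by a factor of at most $\beta^2$.

\paragraph{Random sequences.}
Consider a random sequence $\sigma_1,\dots,\sigma_n$ of fixed length that is generated step by step. The \emph{history at time $t$} consists of the random choices made up to and including the generation of $\sigma_t$. The sequence has \emph{reuse at most $m$} if, for every $t$, every history at time $t$ and every point $q$, the conditional expectation of $|\{t'\ge t:q\in\sigma_{t'}\}|$ is at most $m$.

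\begin{lemma}\label{lem:reuse}
If $\sigma_1,\dots,\sigma_n$ has reuse at most $m$ and its objects always have a common point, then every randomized algorithm has competitive ratio at least $n/m$.
\end{lemma}
\begin{proof}
Fix the coins of the algorithm. The set $A_t$ of points added at time $t$ is then determined by the history at time $t$. Feasibility gives $n\le\sum_t\sum_{q\in A_t}|\{t'\ge t:q\in\sigma_{t'}\}|$, and hence $n\le m\,\mathbb E\sum_t|A_t|$. Now average over the coins.
\end{proof}

\section{Reduction to a Single Piercing Point}

This section contains the two tools shared by our algorithms. Fix a norm and a family of objects that is closed under scaling. Suppose that each object has a \emph{size}, which scales with it, and that its diameter is at most $\kappa\ge1$ times its size. Fix $R\ge2$ and $\eps\in(0,1]$. A finite set $P$ \emph{$\eps$-pierces} a sequence if each object is within distance $\eps$ of a point of $P$.

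\begin{lemma}\label{lem:reduction}
Suppose that there are two deterministic online algorithms for sizes in $[1,R]$:
\begin{itemize}
\item a \emph{local} one, which uses at most $S$ points on every sequence that is $\eps$-pierced by one point;
\item a \emph{global} one, which uses at most $G|P|$ points on every sequence that is $\eps$-pierced by a set $P$.
\end{itemize}
Then for sizes in $[1,M]$ there is a deterministic algorithm with competitive ratio at most
\[
S(1+\log_RM)+2\ell G,\qquad\text{where }\ell=\lceil\log_R(24\kappa R/\eps)\rceil .
\]
\end{lemma}

The point is that $G$ is not multiplied by $\log M$. The counting argument is the one that gives compressed net trees linear size; see~\cite{HM}.

\begin{proof}
\emph{Band $i$} consists of the objects of size in $[R^i,R^{i+1})$. Their diameters are at most $D_i=\kappa R^{i+1}$. We treat each band separately, with both algorithms scaled by $R^i$, and divide it into \emph{groups}. The first object of a group is its \emph{leader}. A new object joins a group whose leader is within distance $D_i$ of it, and starts a new group if there is none. If its group is still $\eps R^i$-pierced by one point, it is served by the group's own copy of the local algorithm. Otherwise it is served by the band's copy of the global algorithm.

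Let $P=P_{-1}$ be an optimal piercing set. For $i\ge0$, let $P_i$ be a maximal subset of $P_{i-1}$ with pairwise distances greater than $\eps R^i/2$. Each point of $P$ is within $\eps R^i$ of $P_i$. So each object of band $i$ can be assigned an \emph{anchor} in $P_i$ at distance at most $\eps R^i\le D_i/2$. Distinct leaders have distinct anchors. Hence a band has at most $|P|$ groups, and its local algorithms use at most $S|P|$ points.

Call a point of $P_i$ \emph{crowded} if another point of $P_i$ is within $6D_i$ of it, and let $n_i$ be the number of crowded points. Any two anchors in one group are within $6D_i$ of each other. So if one of them is not crowded, they all coincide, and the group never uses the global algorithm. The global algorithm of band $i$ therefore uses at most $Gn_i$ points.

The points of $P_{i+\ell}$ are more than $12D_i$ apart. Those among them that are crowded in $P_i$ thus have distinct neighbors in $P_i\setminus P_{i+\ell}$. It follows that $n_i\le2(|P_i|-|P_{i+\ell}|)$, and so $\sum_in_i\le2\ell|P|$.
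\end{proof}

Our global algorithms use the following version of the algorithm of Alon et al.~\cite{AAABN}. Dumitrescu and T\'oth~\cite{DT} used a similar reweighting on a lattice. We include a proof because the set system is infinite.

\begin{lemma}\label{lem:hit}
Let $\Delta\ge2$, and let $\mathcal T$ be a family of nonempty sets of size at most $\Delta$, in which every element belongs to at most $\Delta$ sets. Then online hitting set with requests from $\mathcal T$ has a deterministic $O(\log^2\Delta)$-competitive algorithm.
\end{lemma}
\begin{proof}
Give every element the initial weight $1/(2\Delta)$. Let $u(\tau)$ be the total weight gained so far by the elements of $\tau$, let $H$ be the current hitting set, and put
\[
b=6\ln\Delta,\qquad \Phi=|H|+\Delta^{-2}\sum_{\tau\in\mathcal T:\ \tau\cap H=\emptyset}\bigl(e^{bu(\tau)}-1\bigr).
\]
While the requested set $\tau$ is unhit and has weight less than $1$, double the weights in $\tau$, and add to $H$ a subset of $\tau$ that minimizes $\Phi$.

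Such a step increases $\Phi$ by at most $b+1$. Indeed, let $\delta_x$ be the increment of $x$, and add each $x\in\tau$ independently with probability $1-e^{-b\delta_x}$. In expectation, $|H|$ grows by at most $b$, and each of the at most $\Delta^2$ affected summands grows by at most $1$.

If $\tau$ is still unhit after the loop, then $u(\tau)\ge1/2$, and its summand is at least $\Delta^3-1\ge\Delta^2$. We add any element of $\tau$, which does not increase $\Phi$. Each step doubles the weight of an element of an optimal solution, and each weight is doubled at most $\log(4\Delta)$ times. Since $|H|\le\Phi$, the ratio is at most $(b+1)\log(4\Delta)$.
\end{proof}

\section{Online Piercing Set for $\alpha$-Fat Objects in $\IR^d$}

\begin{theorem}\label{thm:fat}
Fix $\alpha\in(0,1]$, and consider $\alpha$-fat objects in $\IR^d$ with widths in $[1,M]$. Put
\[
\varphi=\begin{cases}1&\text{if }\theta<1/2,\\ d/\log d&\text{if }\theta=1/2,\\ d&\text{if }\theta>1/2.\end{cases}
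\]
\begin{enumerate}
\item[(a)] Every randomized algorithm has competitive ratio $\Omega_\alpha(\varphi N^d\log M)$. On convex objects its ratio is still $\Omega_\alpha(d^{-1}N^d\log M)$.
\item[(b)] Some deterministic algorithm has competitive ratio $O_\alpha(\varphi N^d\log M+d^3N^d)$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}

We first show that it suffices to construct cubes whose $\beta$-fold enlargements overlap.

\begin{lemma}\label{lem:dust}
Let $Q(c_t,w_t)$, $t=1,\dots,n$, be a random sequence with reuse at most $m$ and with $w_t\in[1,M]$. Suppose that for some fixed $\delta>0$, the set $\bigcap_tQ(c_t,\beta w_t)$ always contains a cube of side $\delta$. Then every randomized algorithm for $\alpha$-fat objects has competitive ratio at least $n/(m+2)$.
\end{lemma}
\begin{proof}
Let $U_0\subset[0,\delta)^d$ have $2^n$ points. At time $t$, let $U_t$ be a uniformly random half of $U_{t-1}$, chosen independently of the cubes, and present
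\[
\sigma_t=Q(c_t,w_t)\cup\bigl((U_t+\delta\IZ^d)\cap Q(c_t,\beta w_t)\bigr).
\]
These objects are $\alpha$-fat, and some point of $U_n+\delta\IZ^d$ lies in all of them. Given the history at time $t$, a point belongs to $U_{t'}+\delta\IZ^d$ with probability at most $2^{-(t'-t)}$. So the reuse is at most $m+2$, and Lemma~\ref{lem:reuse} applies.
\end{proof}

The first construction works for every $\alpha$. In $d-1$ coordinates it reveals the optimal point with rapidly increasing precision, in the spirit of~\cite{DT}. In the last coordinate it uses nested intervals, as in~\cite{DJKS,DMS}, to make earlier points useless.

\begin{lemma}\label{lem:first}
Let $K=1+\lfloor\log_3M\rfloor$. Every randomized algorithm has competitive ratio at least $KN^{d-1}/6$ on $\alpha$-fat objects, at least $KN^{d-2}/(3d)$ on convex $\alpha$-fat objects, and at least $K2^{d-3}$ on hypercubes.
\end{lemma}
\begin{proof}
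Put $b=N-1\le\beta$. There are $K$ phases, and phase $k$ uses the width $w_k=3^{K-k}$. Let $I_1=[-w_1,w_1]$. At the start of phase $k>1$, choose $I_k$ to be the left or the right third of $I_{k-1}$ with equal probability. Each phase has one request for every \emph{label} $a\in\{-b,-b+2,\dots,b\}^{d-1}$, in a fixed order. In total there are $n=KN^{d-1}$ requests.

Let $\delta_t=\rho^t$, where $\rho\in(0,\frac12]$ is chosen below, and let $o_0=0\in\IR^{d-1}$. At time $t$, choose $o_t$ uniformly in $Q(o_{t-1},\delta_{t-1}/2)\subset\IR^{d-1}$. If request $t$ has phase $k$ and label $a$, put
\[
C_t=Q\bigl(o_t+(w_k-\delta_t)a,\ w_k\bigr)\times I_k,\qquad V_t=Q(o_t,\delta_t)\times I_k,\qquad C'_t=\operatorname{conv}(C_t\cup V_t).
\]
The set $C_t$ is a cube of width $w_k$, and the boxes $V_t$ are nested. Since $\delta_t+b(w_k-\delta_t)\le bw_k$, the $b$-fold enlargement of $C_t$ contains $V_t$. In particular, the sets $C_t'$ are convex, are $\alpha$-fat, and have a common point. We bound the reuse of $(C_t)$ and of $(C'_t)$ together.

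For the first sequence let $P_{k,a}=w_kQ(a,1)$. For the second, let $P_{k,a}$ be the convex cone generated by $Q(a,1)$. In both cases, the projection of request $t$ to $\IR^{d-1}$ lies within $L_\infty$-distance $b\delta_t$ of $o_t+P_{k,a}$.

For fixed $k$, a point is interior to at most $m$ of the polyhedra $P_{k,a}$, where $m=1$ in the first case and $m=dN$ in the second. The first claim is clear. For the second, a nonempty open set contains a vector whose coordinates are nonzero and have pairwise irrational ratios. The open ray through this vector crosses the $(d-1)b$ hyperplanes separating the cubes $Q(a,1)$ one at a time, and each at most once. It therefore meets at most $1+(d-1)b\le dN$ of the cubes.

Let $Z$ be a finite union of hyperplanes that contains the boundaries of all the $P_{k,a}$. It does not depend on $\rho$. Fix a history at a time $t<n$ in phase $k$, and a point $q=(q',q_d)$. The probability that $q'-o_{t+1}$ is within $L_\infty$-distance $N\delta_{t+1}$ of a given hyperplane is at most $2dN\rho$. Choose $\rho$ so small that this happens for some hyperplane of $Z$ with probability at most $1/n$.

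Suppose that it does not happen, and that $q$ lies in a request $t'>t$ with phase $k'$ and label $a$. Since $|o_{t'}-o_{t+1}|_\infty\le\delta_{t+1}$, the point $q'-o_{t+1}$ is within $N\delta_{t+1}$ of $P_{k',a}$. It is farther than that from the boundary, so it is interior to $P_{k',a}$. Thus $q$ lies in at most $m$ later requests of each phase $k'$. It lies in none unless $q_d\in I_{k'}$, which has probability at most $2^{-(k'-k)}$. The reuse is therefore at most $1+n\cdot\frac1n+2m$.

So $(C_t)$ has reuse at most $4$, and $(C'_t)$ has reuse at most $3dN$. Lemmas~\ref{lem:dust} and~\ref{lem:reuse} give the first two bounds. For $\alpha=1$ we have $V_t\subseteq C_t$, and Lemma~\ref{lem:reuse} gives the third.
\end{proof}

When $\theta\ge1/2$, there is room to shift a row of $N$ disjoint cubes by half a cube in either direction. The second construction does this in one coordinate at a time. Each shift costs the adversary a single random sign, and costs the algorithm $\Omega(N^{d-1})$ points on average.

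\begin{lemma}\label{lem:second}
Suppose that $\theta\ge1/2$. Put $\zeta=\theta-\frac12+\frac1{8d}$, $\lambda=\zeta/(10N)$ and $K=1+\lfloor\log_{1/\lambda}(M/2)\rfloor$. Every randomized algorithm for $\alpha$-fat objects has competitive ratio at least $KdN^{d-1}/6$.
\end{lemma}
\begin{proof}
\emph{One stage.} A stage consists of $d$ phases. For $j=1,\dots,d$, put
\[
w_j=2-\frac jd,\qquad \Gamma_j=\Bigl(w_j+\frac1{8dN}\Bigr)\cdot\{-(N-1),-(N-3),\dots,N-1\}.
\]
Phase $j$ draws a uniform sign $\xi_j$. It then presents, in a fixed order, all cubes $Q(c,w_j)$ with
\[
c_i\in\xi_i\frac{w_i+w_j}2+\Gamma_j\quad(i<j),\qquad c_j=\xi_jNw_j,\qquad c_i\in\Gamma_j\quad(i>j).
\]
These $N^{d-1}$ cubes are pairwise disjoint and lie in $Q(0,4N)$.

Define $z\in\IR^d$ by $z_i=\xi_i(\frac{w_i}2+\frac1{4d})$, so that $\frac12\le|z_i|\le1$. Every center $c$ of phase $j$ satisfies
\begin{equation}\label{eq:slack}
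|c-z|_\infty\le\Bigl(N-\frac12\Bigr)w_j-\frac1{8d}\le\beta w_j-\zeta .
\end{equation}
Indeed, $|c_j-z_j|=(N-\frac12)w_j-\frac1{4d}$. For $i\ne j$, the coordinate $c_i$ belongs to a translate of $\Gamma_j$ whose midpoint is within $\frac{w_j}2-\frac1{4d}$ of $z_i$, and $\max\Gamma_j\le(N-1)w_j+\frac1{8d}$. The second inequality uses $w_j\ge1$.

Let $E_i=[(N-1)w_i,(N+1)w_i]$. The $i$-th side of each cube of phase $i$ is $\xi_iE_i$. If $x$ lies in a cube of a phase $j>i$, then
\[
\xi_ix_i+(N-1)w_i\ \ge\ \frac{w_i+w_j}2-Nw_j-\frac1{8d}+(N-1)w_i\ =\ \Bigl(N-\frac12\Bigr)(w_i-w_j)-\frac1{8d}\ >\ 0,
\]
so $x_i\notin-\xi_iE_i$. Say that a point $q$ \emph{bets} on $i$ if $|q_i|\in E_i$, and \emph{wins} this bet if $q_i\in\xi_iE_i$. We have shown that $q$ lies in a cube of phase $j$ only if it bets on $j$ and wins all its bets on $1,\dots,j$. Each bet is won independently with probability $1/2$. Consequently, at any moment, the expected number of cubes that contain $q$, over all phases of the stage that have not yet begun, is at most $\frac12+\frac14+\dots\le1$.

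\emph{All stages.} Run $K$ independent stages, and let $z^{(k)}$ be the vector $z$ of stage $k$. The cubes of stage $k$ are mapped by $x\mapsto o_k+s_kx$, where
\[
s_k=\lambda^{k-K},\qquad o_1=0,\qquad o_{k+1}=o_k+s_kz^{(k)}.
\]
All widths lie in $[1,M]$. For $k'>k$ we have $|o_{k'}-o_{k+1}|_\infty\le2\lambda s_k$. By~\eqref{eq:slack}, the $\beta$-fold enlargement of every cube therefore contains $Q(o_{K+1},\zeta/2)$.

Every point $q$ of a cube presented after stage $k$ satisfies $|q-o_{k+1}|_\infty\le(4N+2)\lambda s_k<s_k/2$. Hence the first coordinate of $q-o_k$ has the sign $\xi_1$ of stage $k$.

Now fix a history at a time in stage $k$, and a point $q$. In expectation, at most $2$ of the cubes of stage $k$ from this time on contain $q$. Stage $k+l$ can contribute only if $q$ agrees with the first signs of the $l-1$ stages in between, which has probability at most $2^{-(l-1)}$. In that case it contributes at most $1$ in expectation. The reuse is thus at most $4$, and Lemma~\ref{lem:dust} applies.
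\end{proof}

In Lemma~\ref{lem:second}, $K=\Omega_\alpha(\log M)$ if $\theta>1/2$, and $K=\Omega_\alpha(\log M/\log d)$ if $\theta=1/2$. Together with Lemma~\ref{lem:first}, this proves Theorem~\ref{thm:fat}(a).

\subsection{Matching Upper Bounds}

We apply Lemma~\ref{lem:reduction} in the maximum norm, with the width as size and $\kappa=2\beta$. Put
\[
(\mu,R)=\begin{cases}\bigl((1-2\theta)/3,\ 2\bigr)&\text{if }\theta<1/2,\\ \bigl(d^{-1/3}/100,\ 2d^{1/3}\bigr)&\text{if }\theta=1/2,\\ \bigl((1-\theta)/2,\ 2\bigr)&\text{if }\theta>1/2,\end{cases}
\qquad \eps=\frac\mu2,\qquad\eta=\frac\mu{2N}.
\]
In all cases $2\mu\le1-\theta$ and $\ell=O_\alpha(1)$. For $a=1,\ 1+\eta,\ (1+\eta)^2,\dots$ up to $R$, \emph{layer $a$} consists of the objects with width in $[a,(1+\eta)a)$. An object of layer $a$ with center $c$ contains $Q(c,a)$. If it is within distance $\eps$ of a point $p$, then
\begin{equation}\label{eq:near}
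|c-p|_\infty\le(\beta+\mu)a .
\end{equation}

\paragraph{Global algorithm.}
Treat each layer separately, scaled so that $a=1$. Let $k=\lceil1/(1-\theta)\rceil$, and apply Lemma~\ref{lem:hit} to the sets $Q(c,1)\cap\frac1k\IZ^d$, with $\Delta=(2k+1)^{2d}$. For a fixed $p$, the centers allowed by~\eqref{eq:near} form a cube of side $2(\beta+\mu)\le2N-1/k$. This cube is covered by $N^d$ cubes of side $2$ centered at lattice points. The optimal hitting set of a layer thus has at most $N^d|P|$ points. There are $O_\alpha(d)$ layers, so $G=O_\alpha(d^3N^d)$.

\paragraph{Local algorithm.}
Maintain the intersection $V$ of the cubes $Q(c,(\beta+\mu)a)$, taken over the objects seen so far in all layers. By~\eqref{eq:near}, $V$ is a nonempty box. Let $m$ be its center and $v_1,\dots,v_d$ its side lengths. Call coordinate $j$ \emph{open} for layer $a$ if $v_j\ge(2\theta+4\mu)a$.

Each layer keeps a current grid, which is initially empty. When an object of layer $a$ with center $c$ arrives, first update $V$. If $Q(c,a)$ misses the current grid of the layer, \emph{rebuild} that grid as follows. Let $n_j=N-1$ if $j$ is open, and $n_j=N$ otherwise. In coordinate $j$ take $n_j$ values with spacing $2a$, placed symmetrically about $m_j$. The new grid is the product of these sets, and all its points are added to the piercing set.

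\paragraph{Correctness.}
The new grid meets $Q(c,a)$ if and only if $|c_j-m_j|\le n_ja$ for all $j$. The current object satisfies $|c_j-m_j|\le(\beta+\mu)a-v_j/2\le n_ja$, so it is pierced.

\begin{lemma}\label{lem:local}
The local algorithm uses $O_\alpha(N^d)$ points if $\theta<1/2$, and $O_\alpha(dN^d)$ points if $\theta\ge1/2$.
\end{lemma}
\begin{proof}
Consider two consecutive rebuilds of layer $a$, and let $m_j,v_j,n_j$ be the values at the first. The center $c$ at the second has $|c_j-m_j|>n_ja$ for some $j$. We say that $j$ \emph{causes} the second rebuild. The updated side length $v'_j$ satisfies
\begin{equation}\label{eq:shrink}
0\le v_j'<v_j/2+(\beta+\mu-n_j)a .
\end{equation}
If $j$ was open, then $v_j-v_j'>v_j/2-(\theta+\mu)a\ge\mu a$. Otherwise $v_j-v'_j>(1-\theta-\mu)a\ge\mu a$. From the first rebuild of the layer on, $v_j\le2Na$. So each coordinate causes at most $B=2N/\mu$ rebuilds in each layer.

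Call $j$ \emph{safe} for layer $a$ if it is not open and $v_j\le(2-2\theta-2\mu)a$. Since $v_j$ never increases, the set of open coordinates only shrinks and the set of safe ones only grows. By~\eqref{eq:shrink}, a coordinate that is safe at a rebuild causes no later rebuild of that layer.

\emph{Case $\theta>1/2$.} There are $O_\alpha(1)$ layers. Each has at most $1+dB$ rebuilds, and each grid has at most $N^d$ points.

\emph{Case $\theta<1/2$.} Here $2\theta+4\mu=2-2\theta-2\mu$, so every coordinate is open or safe. A layer therefore has at most $1+kB$ rebuilds at which exactly $k$ coordinates are open. It uses at most
\begin{equation}\label{eq:sum}
\sum_{k=0}^d(1+kB)(N-1)^kN^{d-k}=O_\alpha(N^d)
\end{equation}
points, and there are $O_\alpha(1)$ layers.

\emph{Case $\theta=1/2$.} Now $j$ is open if $v_j\ge(1+4\mu)a$, and safe if $v_j\le(1-2\mu)a$. Call it \emph{risky} otherwise. Let $L=\lceil N\ln d\rceil$, and let $u$ be the $L$-th largest of $v_1,\dots,v_d$, with $u=0$ if $L>d$. At a given time, layer $a$ is \emph{early} if $u\ge(1+4\mu)a$, \emph{late} if $u\le(1-2\mu)a$, and \emph{critical} otherwise. As $u$ never increases, these states occur in the order early, critical, late.

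An early layer has at least $L$ open coordinates, so its grids have at most $N^d(1-1/N)^L\le N^d/d$ points. Its at most $1+dB$ early rebuilds use $O(BN^d)$ points. A late layer has fewer than $L$ coordinates that are not safe, so it has at most $1+LB$ late rebuilds. A critical layer has fewer than $L$ open coordinates. So all but $1+LB$ of its critical rebuilds are caused by a coordinate that was risky at the preceding rebuild, which was also critical. Call these rebuilds \emph{exceptional}.

There are $O_\alpha(\mu^{-1}\log R)$ layers. The rebuilds that are not exceptional therefore use
\[
O_\alpha(\mu^{-1}\log R\cdot LBN^d)=O_\alpha(d^{2/3}\log^2d\cdot N^d)=O_\alpha(dN^d)
\]
points in total.

Suppose that $j$ causes an exceptional rebuild of layer $a$ at time $t$, and let $t'$ be the time of the preceding rebuild of this layer. At time $t'$ we have $v_j>1-2\mu>1/2$. At time $t$, inequality~\eqref{eq:shrink} gives $v_j<3\mu a\le3\mu R<1/2$. Let $t_j$ be the first time at which $v_j<1/2$; it does not depend on the layer. Then $t'<t_j\le t$. So $j$ causes at most one exceptional rebuild in each layer, and does so only in layers that are critical at time $t_j$. At any one time, $O(1+\mu/\eta)=O(N)$ layers are critical. Hence there are $O(dN)$ exceptional rebuilds in total, each with at most $N^d$ points.
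\end{proof}

In all three cases $S/\log R=O_\alpha(\varphi N^d)$. Lemma~\ref{lem:reduction} now gives Theorem~\ref{thm:fat}(b).

\section{Online Piercing Set for Axis-aligned Boxes in $\IR^d$}

The \emph{aspect ratio} of a box is its longest side divided by its shortest side.

\begin{theorem}\label{thm:box}
Fix $C\ge1$, and consider axis-aligned boxes with sides in $[1,M]$ and aspect ratio at most $C$. Every randomized algorithm has competitive ratio at least $2^{d-3}\log_3M$, even on hypercubes. Some deterministic algorithm has competitive ratio $O_C(2^d\log M+d^22^d)$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:first}, scaled by $1/2$. For the upper bound we apply Lemma~\ref{lem:reduction} in the maximum norm, with the shortest side as size, $\kappa=C$, $R=2$ and $\eps=1/8$. We use the following observation: a closed interval of length at least $1$ that is within distance $1/2$ of $y$ contains $y-\frac12$ or $y+\frac12$.

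\emph{Global algorithm.} Apply Lemma~\ref{lem:hit} to the intersections of the boxes with $\frac14\IZ^d$, with $\Delta=2^{O_C(d)}$. Let $y$ be a lattice point nearest to $p$. Every box within $\eps$ of $p$ contains a point of $y+\{\pm\frac12\}^d$. Thus $G=O_C(d^22^d)$.

\emph{Local algorithm.} Let $V$ be the intersection of the $\eps$-neighborhoods of the boxes seen so far, with center $m$ and side lengths $v_j$. Call $j$ open if $v_j\ge1/2$. When an unpierced box arrives, update $V$ and add the grid whose $j$-th factor is $\{m_j\}$ if $j$ is open, and $\{m_j\pm\frac12\}$ otherwise.

If $j$ is not open, the $j$-th side of every box of the sequence is within $3/8$ of $m_j$, so it meets the $j$-th factor. If $j$ is open, the $j$-th side of the current box contains $m_j$. Hence the current box is pierced. The next unpierced box must miss $m_j$ in an open coordinate $j$, and this reduces $v_j$ to at most $v_j/2+\eps\le\frac34v_j$. So each coordinate causes $B=O_C(1)$ rebuilds. The count~\eqref{eq:sum} with $N=2$ gives $S=O_C(2^d)$.
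\end{proof}

\section{Online Piercing Set for Ellipsoids in $\IR^d$}

The \emph{aspect ratio} of an ellipsoid is its longest semi-axis divided by its shortest one. Distances in this section are Euclidean.

\begin{theorem}\label{thm:ell}
Let $C\ge1$, and consider ellipsoids of any orientation with semi-axes in $[1,M]$ and aspect ratio at most $C$. Every deterministic algorithm has competitive ratio $\Omega(d\log M)$, even on balls. Some deterministic algorithm has competitive ratio $O(d\log M+d^7\log^2(Cd))$. The hidden constants are absolute.
\end{theorem}

\subsection{Lower Bound for Balls}

As in~\cite{DGT}, the adversary uses the many available directions to avoid the points of the algorithm. The new difficulty is to repeat this after shrinking the radius by only a constant factor. Too many earlier points and balls then remain relevant to be handled by orthogonality. We handle them with \v{S}id\'ak's inequality, in the way Gluskin~\cite{Glu} used it. The averaging over orthogonal candidates below resembles an argument of Sherstov~\cite{She}.

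Let $\gamma$ be the standard Gaussian measure on $\IR^d$, and let $g$ be a standard Gaussian vector in a subspace of dimension at least $d/2$. We use three facts.
\begin{enumerate}
\item[(G1)] $\Pr[|g|\le\sqrt d/4]\le e^{-d/4}$ and $\Pr[|g|>2\sqrt d]\le e^{-d/2}$, by the standard $\chi^2$ tail bounds. Among balls of a given radius, the centered one has the largest measure~\cite{And}. So every ball of radius $\sqrt d/4$ has $\gamma$-measure at most $e^{-d/4}$.
\item[(G2)] \v{S}id\'ak's inequality~\cite{Sid} states that $\Pr[\forall i:|\ip g{v_i}|\le t_i]\ge\prod_i\Pr[|\ip g{v_i}|\le t_i]$. Suppose that finitely many unit vectors $v$ have levels $m(v)\in\{1,2,\dots\}$, with at most $J$ vectors on each level. Then $|\ip gv|\le2^{m(v)}$ holds for all of them with probability at least $\prod_{m\ge1}(1-e^{-4^m/2})^J\ge2^{-J}$.
\item[(G3)] Let $u_1,\dots,u_n$ be orthonormal. The set of $x$ such that $|\ip x{u_i}|<\frac1{10}$ for at least half of the indices has $\gamma$-measure at most $2^n(0.08)^{n/2}\le e^{-n/2}$.
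\end{enumerate}

We may assume that the algorithm adds exactly one point for each unpierced object, and none otherwise. Indeed, we can simulate any algorithm and copy a point from it only when one is needed. For $d<100$, the adversary repeatedly replaces the current ball by a ball inside it that has one third of the radius and misses the new point. This gives $\Omega(\log M)$. The next lemma covers all other dimensions.

\begin{lemma}
For $d\ge100$, every deterministic algorithm for balls with radii in $[1,M]$ has competitive ratio at least $JK$, where $J=\lfloor d/100\rfloor$ and $K=1+\lfloor\frac1{15}\log M\rfloor$.
\end{lemma}
\begin{proof}
For a unit vector $u$, let
\[
B_u=\Bigl\{x:\ip xu\ge\frac1{40}+\frac{|x|^2}{360d}\Bigr\}.
\]
This is the ball with center $180du$ and radius $r=\sqrt{(180d)^2-9d}$. Put $\lambda=2^{-15}$ and $s_k=\lambda^{k-K}/r$.

There are $K$ stages. Stage $k$ has an origin $o_k$, with $o_1=0$, and uses the \emph{local coordinates} in which $x$ stands for $o_k+s_kx$. It presents $J$ unpierced balls $B_u$, and we call these vectors $u$ its \emph{directions}. The true radii $s_kr$ lie in $[1,M]$. The stage ends by choosing a vector $z_k$ and setting $o_{k+1}=o_k+s_kz_k$. We maintain the following properties.
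\begin{enumerate}
\item[(i)] $|z_k|\le2\sqrt d$, and $|\ip{z_k}u|\le2^m$ for each direction $u$ of stage $k-m$ and each $m\ge1$.
\item[(ii)] $\ip{z_k}u\ge\frac1{10}$ for each direction $u$ of stage $k$.
\item[(iii)] In local coordinates, each point added in stage $k$ is at distance at least $\sqrt d/4$ from $z_k$.
\end{enumerate}

\emph{Consequences.} In the coordinates of stage $k$, each later origin equals $z_k+y$, where $y$ is a partial sum of $\sum_{m\ge1}\lambda^mz_{k+m}$. By (i), $|y|\le\sqrt d/8$, and $|\ip yu|\le\sum_{m\ge1}(2\lambda)^m\le\frac1{20}$ for each direction $u$ of stage $k$. Hence $|z_k+y|\le3\sqrt d$ and, by (ii), $\ip{z_k+y}u\ge\frac1{20}$. So $z_k+y\in B_u$. In particular, the single point $o_{K+1}$ pierces all $JK$ balls.

By (iii) and the bound on $|y|$, a point $q$ added $m\ge1$ stages ago satisfies, in the current local coordinates,
\begin{equation}\label{eq:far}
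|q|\ge\lambda^{-m}\sqrt d/8\ge1440\cdot2^m\sqrt d .
\end{equation}

\emph{Playing stage $k$.} We keep a set $W$ of candidates for $z_k$. Initially, $W$ is the set of vectors that satisfy (i). By (G1) and (G2), $\gamma(W)\ge2^{-J}-e^{-d/2}\ge4^{-J}$. Each request will keep at least $1/8$ of the measure, so $\gamma(W)\ge32^{-J}\ge e^{-d/25}$ throughout.

To choose the next request, we construct $n=\lceil d/4\rceil$ orthonormal vectors $u_1,\dots,u_n$ such that each $B_{u_i}$ is unpierced. Given $u_1,\dots,u_{i-1}$, consider the subspace orthogonal to them and to all points added in the current stage. Its dimension is at least $d/2$. Since $2^{-J}>e^{-d/4}$, (G1) and (G2) show that it contains a vector $g$ with $|g|\ge\sqrt d/4$ such that $|\ip gq|\le2^m|q|$ for each point $q$ added $m\ge1$ stages ago. Put $u_i=g/|g|$. By~\eqref{eq:far}, each such point satisfies
\[
\ip q{u_i}\le\frac{4\cdot2^m|q|}{\sqrt d}\le\frac{|q|^2}{360d},
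\]
and so lies outside $B_{u_i}$. The points of the current stage are orthogonal to $u_i$, so they lie outside as well.

By (G3) and $e^{-d/8}\le\gamma(W)/2$, at least half of $W$, by measure, consists of vectors $x$ with $|\ip x{u_i}|\ge\frac1{10}$ for at least half of the indices. So for some $u\in\{\pm u_1,\dots,\pm u_n\}$, the set $\{x\in W:\ip xu\ge\frac1{10}\}$ has measure at least $\gamma(W)/8$. The conditions on $g$ were symmetric, so $B_u$ is unpierced. Present $B_u$, and replace $W$ by this set.

After $J$ requests, every vector of $W$ satisfies (i) and (ii). By (G1), the vectors that violate (iii) have measure at most $Je^{-d/4}<\gamma(W)$. Hence a suitable $z_k$ exists.
\end{proof}

\subsection{Matching Upper Bound}

The exponential cost for boxes comes from their corners. For ellipsoids, $2d$ points around an approximate piercing point are enough. Put $h=1/(2C\sqrt d)$. Write an ellipsoid as $\sigma=\{x:\|x-c\|\le1\}$, where $\|x\|^2=\ip{Ax}x$. If its shortest semi-axis is $w$, then the eigenvalues of $A$ lie in $[(Cw)^{-2},w^{-2}]$.

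\begin{lemma}\label{lem:cross}
If $w\ge1$ and $\sigma$ is within distance $h^2$ of $y$, then $\sigma$ contains one of the $2d$ points $y\pm he_i$.
\end{lemma}
\begin{proof}
Choose $x\in\sigma$ with $|x-y|\le h^2$, and put $s=\|x-c\|\in[0,1]$. Since $|A(x-c)|\ge s/(Cw)$, some $e\in\{\pm e_1,\dots,\pm e_d\}$ has $\ip{A(x-c)}e\le-2hs/w$. Then
\[
\|x+he-c\|^2\le s^2-\frac{4h^2s}w+\frac{h^2}{w^2}\le1-\frac{3h^2}w .
\]
The last inequality holds at $s=0$ and at $s=1$, and hence on $[0,1]$ by convexity. So $\|x+he-c\|\le1-h^2/w$. Since $\|y-x\|\le h^2/w$, we get $y+he\in\sigma$.
\end{proof}

We apply Lemma~\ref{lem:reduction} with the shortest semi-axis as size, and with
\[
\kappa=2C,\qquad R=Cd,\qquad b=CR,\qquad\eps=h^4/(100b^2).
\]
Then $\ell=O(1)$. For sizes in $[1,R]$, all semi-axes lie in $[1,b]$, so $|x|/b\le\|x\|\le|x|$.

\paragraph{Local algorithm.}
We start with the classical center-of-gravity method. When an unpierced ellipsoid arrives, let $V$ be the intersection of all ellipsoids seen so far. If $V$ contains a ball of radius $\eps$, add the centroid of $V$. Otherwise, choose any point $y$ within $\eps$ of all ellipsoids seen so far, and add the $2d$ points $y\pm he_i$.

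Gr\"unbaum's theorem~\cite{Gru} states that a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. An unpierced ellipsoid misses the previous centroid, so it multiplies the volume of $V$ by at most $1-1/e$. Hence $O(d\log(b/\eps))$ centroids are added.

Suppose now that the second rule applies. Let $p$ be a point that $\eps$-pierces the whole sequence, and let $m=(p+y)/2$. By the parallelogram identity, each ellipsoid seen so far satisfies
\[
\|m-c\|^2\le(1+\eps)^2-\frac{|p-y|^2}{4b^2}.
\]
If $|p-y|^2\ge16\eps b^2$, the right side is at most $(1-\eps)^2$. Then $V$ contains the ball of radius $\eps$ about $m$, a contradiction. So $|p-y|<4b\sqrt\eps<h^2/2$, and every ellipsoid of the sequence is within $h^2$ of $y$. By Lemma~\ref{lem:cross}, the current ellipsoid and all future ones are now pierced. Therefore $S=O(d\log(Cd))=O(d\log R)$.

\paragraph{Global algorithm.}
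Apply Lemma~\ref{lem:hit} to the intersections of the ellipsoids with the lattice $(h/\lceil2Cd\rceil)\IZ^d$. Every point is within $h^2/2$ of a lattice point. By Lemma~\ref{lem:cross}, the optimal hitting set thus has at most $2d|P|$ points.

The ellipsoids through a given lattice point lie in a ball of radius $2b$, which contains $n=(Cd)^{O(d)}$ lattice points. Sublevel sets of quadratic polynomials have VC-dimension $O(d^2)$. By the Sauer--Shelah lemma~\cite{Sau}, they cut out $n^{O(d^2)}$ subsets of these points. Hence $\log\Delta=O(d^3\log(Cd))$ and $G=O(d^7\log^2(Cd))$.

Lemma~\ref{lem:reduction} now completes the proof of Theorem~\ref{thm:ell}.

\section{Conclusion}

We determined how the coefficient of $\log M$ depends on the dimension for each of the three families whose online piercing is studied in~\cite{BDS}. The dependence can never be removed. It is linear for ellipsoids, has base $2$ for boxes, and has base $\lfloor1/\alpha\rfloor+1$ for $\alpha$-fat objects.

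Two questions remain. Our sharp lower bounds for fat objects with $\alpha<1$ use disconnected sets, and for convex fat objects we know the coefficient only up to a factor of $O(d^2)$. Does the transition at $\theta=1/2$ persist for them? Also, our lower bound for balls applies only to deterministic algorithms. Can a randomized algorithm achieve a coefficient of $o(d)$?

\begin{thebibliography}{99}
\bibitem{AKM} S.~Alefkhani, N.~Khodaveisi and M.~Mari. Online hitting set of $d$-dimensional fat objects. arXiv:2309.02269, 2023.
\bibitem{AAABN} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{BDS} S.~Bhore, D.~Dey and S.~Singh. Online epsilon net and piercing set for geometric concepts. arXiv:2410.07059, 2024.
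\bibitem{BGK} S.~Bhore, A.~Gupta and A.~Kumar. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293, 2026.
\bibitem{CCFM} M.~Charikar, C.~Chekuri, T.~Feder and R.~Motwani. Incremental clustering and dynamic information retrieval. \emph{SIAM J. Comput.} 33, 2004.
\bibitem{DJKS} M.~De, S.~Jain, S.~V. Kallepalli and S.~Singh. Online geometric covering and piercing. \emph{Algorithmica}, 2024. arXiv:2305.02445.
\bibitem{DMS} M.~De, R.~Mandal and S.~Singh. New lower bound and algorithms for online geometric hitting set problem. arXiv:2409.11166, 2024.
\bibitem{DGT} A.~Dumitrescu, A.~Ghosh and C.~D. T\'oth. Online unit covering in Euclidean space. \emph{Theoret. Comput. Sci.} 809, 2020.
\bibitem{DT} A.~Dumitrescu and C.~D. T\'oth. Online unit clustering and unit covering in higher dimensions. \emph{Algorithmica} 84, 2022.
\bibitem{Glu} E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.} 64, 1989.
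\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{HM} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{Levin} R.~Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.
\bibitem{Sau} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 1972.
\bibitem{She} A.~A. Sherstov. The communication complexity of gap Hamming distance. \emph{Theory Comput.} 8, 2012.
\bibitem{Sid} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\end{thebibliography}

\end{document}
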